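\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Event-Triggered Kalman Filtering Without the Gaussian Assumption: Worst-Case Communication Rate and a Single-Output Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard event-triggered Kalman filter transmits a measurement when the normalized innovation exceeds a deterministic threshold. Its nominal average communication rate (ACR) $\gamma$ and its known stability conditions assume that the predicted state is Gaussian, which truncation makes false. This paper analyzes the same filter without that assumption. Fix the number of outputs and let $L=\log(1/\gamma)$. As $\gamma\to0$, the true long-run rate of every linear Gaussian plant, time-varying or not and of any state dimension, lies between $c\gamma^2/(L\log L)$ and $(1+o(1))\gamma L^2/\log L$. Periodic scalar plants attain the upper bound, including its constant. Stable time-invariant scalar plants attain the lower bound up to logarithmic factors. We then find, in closed form, the critical order at which the moments of the true estimation error become unbounded. This result covers time-invariant single-output plants that have positive definite initial and process-noise covariances and remain observable under every down-sampling. For these plants, the conventional mean-square stability test is safe but conservative. With several outputs, it can certify a filter whose true mean-square error is unbounded.
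\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} sensors in networked control systems have limited energy and bandwidth, so they often transmit only when an event occurs. Choosing the event threshold requires two predictions: how often the sensor will transmit, and whether the remote estimator will remain stable. Both are difficult for deterministic thresholds. Silence carries \emph{side information}, and each silent step truncates the distribution of the estimation error once more.

Zhang, Liu, Mamduhi and Hirche \cite{zhang} studied what is lost when these truncations are replaced by a Gaussian law. For a scalar plant whose error is reset by every transmission, they computed the average communication rate (ACR) recursively and found that a Gaussian calculation overestimates it. They left multi-dimensional plants open and pointed to filtering as the main application.

In filtering, the conventional method is that of Wu, Jia, Johansson and Shi \cite{wu}. The sensor transmits when the normalized innovation exceeds a threshold. The estimator assumes that the predicted state is Gaussian, as in sign-of-innovations filtering \cite{soi}. This yields a Riccati recursion and an ACR formula that does not depend on the plant. Stability conditions were derived under the same assumption in \cite{you,wang}. Here a transmission does not reset the error, so the recursion of \cite{zhang} does not apply.

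Later work largely avoids the assumption by changing the algorithm. Stochastic triggers \cite{han} and specially designed schedules \cite{wu16} preserve Gaussianity. Exact filters based on skew-normal laws \cite{sukh,he} track the truncations, at a cost that grows with time. Simulations in \cite{han} suggest that the approximation of \cite{wu} works well only at high rates. To our knowledge, neither a plant-independent bound on the true rate of the filter of \cite{wu} nor its true stability threshold has been established.

This paper addresses both questions through one observation. The filter of \cite{wu} is the exact filter for a particular stochastic trigger of the type in \cite{han}, and the likelihood ratio between the two systems is explicit. The contributions are as follows.
\begin{enumerate}
\item An exact formula for the probability of each transmission pattern, and two-sided bounds on the true ACR of every linear Gaussian plant (Theorems~\ref{th:law} and~\ref{th:rate}).
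\item The exact low-rate asymptotics of the largest ACR over single-output time-varying plants, and the exact exponent of the smallest. The conventional formula can be wrong by an unbounded factor in either direction (Theorem~\ref{th:sharp}).
\item The critical moment order of the true error for single-output plants satisfying Assumption~\ref{as:lti}. The conventional stability test is safe for these plants and can fail with several outputs (Theorems~\ref{th:stab} and~\ref{th:comp}).
\end{enumerate}

Sec.~\ref{sec:pre} states the problem. Sec.~\ref{sec:rate} bounds the ACR, and Sec.~\ref{sec:comp} compares it with the conventional value. Sec.~\ref{sec:stab} treats stability, and Sec.~\ref{sec:con} concludes. The proofs are in the Appendix.

\textit{Notation}: $Z$ is a standard normal variable with density $\varphi$. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the spectral norm. Symmetric matrices are compared in the semidefinite order. Logarithms are natural, and $H(r)=-r\log r-(1-r)\log(1-r)$. The letter $c$ denotes a positive constant that may change from line to line.

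\section{Problem Statement and Preliminaries}\label{sec:pre}

\subsection{The Plant and The Event-Triggered Filter}

For $k\ge0$, consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+\nu_k,
\end{equation}
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. Control inputs known to the estimator cancel from the error and are omitted.

The estimator holds a prediction $\hat x_k$ and a reported covariance $P_k$. Define
\begin{gather*}
e_k=x_k-\hat x_k,\qquad S_k=C_kP_kC_k^\top+R_k,\\
z_k=S_k^{-1/2}(y_k-C_k\hat x_k),\qquad G_k=P_kC_k^\top S_k^{-1/2},
\end{gather*}
where $R_k$ is the covariance of $\nu_k$. Given a threshold $\eta>0$, the communication status is
\begin{equation}\label{eq:trig}
\delta_k=1\ \text{ if }\|z_k\|_\infty>\eta,\qquad \delta_k=0\ \text{ otherwise}.
\end{equation}
Set $p=\Pb(|Z|>\eta)$ and
\[
v=\E\big(Z^2\,\big|\,|Z|\le\eta\big)=1-\frac{2\eta\varphi(\eta)}{1-p},\qquad \theta=\frac1v-1 .
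\]
With $Q_k$ the covariance of $w_k$, the filter of \cite{wu} is
\begin{equation}\label{eq:filter}
\begin{split}
\hat x_{k+1}&=A_k(\hat x_k+\delta_kG_kz_k),\\
P_k^+&=P_k-\big(1-(1-\delta_k)v\big)G_kG_k^\top,\\
P_{k+1}&=A_kP_k^+A_k^\top+Q_k .
\end{split}
\end{equation}

\begin{assumption}\label{as:gauss}
The vectors $e_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $\nu_k\sim\mathcal N(0,R_k)$, $k\ge0$, are independent. Every $S_k$ is invertible for every sequence of statuses, as holds when all $R_k>0$.
\end{assumption}

\begin{remark}
In \cite{wu}, the innovation is whitened by an eigendecomposition of $S_k$. Our proofs apply to any whitening matrix determined by $S_k$. Only Theorem~\ref{th:comp}-2) also needs it to preserve the coordinate axes when $S_k$ is diagonal.
\end{remark}

\subsection{Nominal and True ACR}

The Gaussian assumption says that $e_k$, given the data received so far, has law $\mathcal N(0,P_k)$. It would make the $\delta_k$ i.i.d.\ with mean
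\[
\gamma=1-(1-p)^m .
\]
We call $\gamma$ the \emph{nominal ACR} and put $L=\log(1/\gamma)$. The filter is \emph{nominally stable} if $\sup_k\E\|P_k\|<\infty$ when the covariance recursion in \eqref{eq:filter} is driven by i.i.d.\ Bernoulli$(\gamma)$ statuses.

All other probabilities refer to the actual system \eqref{eq:plant}--\eqref{eq:filter}. Its empirical rate is $r_N=N^{-1}\sum_{k<N}\delta_k$. If $r_N$ converges almost surely to a constant $r$, we call $r$ the \emph{true ACR}. Our general bounds do not require convergence.

\section{Communication Rate Analysis}\label{sec:rate}

\subsection{The Exact Law of The Communication Status}

Fix a word $s\in\{0,1\}^N$. Let $U=\{k:s_k=0\}$ be its silent times and $T=\{k:s_k=1\}$ its transmission times. Run \eqref{eq:filter} with $s_k$ in place of $\delta_k$. This \emph{frozen filter} is linear with deterministic gains, so its innovations $z_k^s$ are jointly Gaussian and centered. Write $z_U^s=(z_k^s)_{k\in U}$, and let $\Sigma_s$ be its covariance. By induction on $k$, the event $\{(\delta_0,\dots,\delta_{N-1})=s\}$ equals
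\[
\mathcal E_s=\{\|z_U^s\|_\infty\le\eta\}\cap\bigcap_{k\in T}\{\|z_k^s\|_\infty>\eta\}.
\]

\begin{theorem}\label{th:law}
Under Assumption~\ref{as:gauss}, the formula
\[
\mathrm d\Pb^s=v^{-m|U|/2}\exp(-\theta|z_U^s|^2/2)\,\mathrm d\Pb
\]
defines a probability measure under which the $z_k^s$, $k\in T$, are i.i.d.\ $\mathcal N(0,I)$. Consequently,
\begin{gather}
\Pb(\mathcal E_s)=v^{m|U|/2}\,\E^s\big[e^{\theta|z_U^s|^2/2}\mathbf 1_{\mathcal E_s}\big],\label{eq:law}\\
\det(I+\theta\Sigma_s)=(1+\theta)^{m|U|}.\label{eq:det}
\end{gather}
\end{theorem}
\begin{proof}
See Appx.-B.
\end{proof}

The weight $e^{-\theta|z|^2/2}$ is the silence probability of a stochastic trigger, and the computation behind Theorem~\ref{th:law} is that of \cite{han}. We use it as a change of measure for the deterministic trigger. The matrix $\Sigma_s$ depends on the plant and the word in a complicated way, but the determinant \eqref{eq:det} depends only on $m|U|$ and $\eta$.

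\subsection{Bounds for All Plants}

Define
\begin{gather*}
b=\frac{\theta\eta^2+\log v}{2},\qquad \kappa=\frac{p\,\theta}{16\eta^2\log(4\eta^4)},\\
f_+(r)=H(r)+mb(1-r)-Lr,\\
f_-(r)=H(r)-m\kappa(1-r).
\end{gather*}
Let $f=\min(f_+,f_-)$ if $\eta\ge3$, and $f=f_+$ otherwise.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:gauss}, for all $N\ge1$ and $0\le j\le N$,
\begin{equation}\label{eq:ld}
\Pb(r_N=j/N)\le e^{Nf(j/N)}.
\end{equation}
Almost surely, every limit point of $r_N$ lies in the interval $[r_-,r_+]=\{r\in[0,1]:f(r)\ge0\}$. So does every limit point of $\E r_N$. The interval depends only on $\eta$ and $m$. For fixed $m$ and $\eta\to\infty$,
\begin{equation}\label{eq:bounds}
r_-\ge\frac{(1-o(1))\gamma^2}{64mL\log L},\qquad
r_+\le(1+o(1))\frac{\gamma L^2}{\log L}.
\end{equation}
\end{theorem}
\begin{proof}
See Appx.-C.
\end{proof}

Theorem~\ref{th:rate} needs no stability, observability or time invariance. Choosing $\eta$ so that $r_+$ is below a given budget enforces that budget in the long run for all plants at once. By \eqref{eq:ld}, the probability of exceeding it over $N$ steps is exponentially small in $N$. For example, $m=1$ and $\eta=3$ give $r_+<0.054$, while $\gamma\approx0.0027$. We do not claim that $r_+$ is attained at a fixed threshold.

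\begin{remark}
Let $\eta\to0$ with $m$ fixed, and put $u=1-r$. The inequality $f_+(r)\ge0$ gives $u\log(e^{1+mb}/u)\ge(1-u)(1-\gamma)$. Also, $e^{mb}/(1-\gamma)$ has a finite positive limit. Hence the true and nominal frequencies of silence agree within factors that depend only on $m$. This is consistent with the high-rate simulations in \cite{han}.
\end{remark}

\section{Comparison with the Conventional Method}\label{sec:comp}

The gap between \eqref{eq:bounds} and $\gamma$ already occurs for scalar plants. We use the exactly measured plant
\begin{equation}\label{eq:scalar}
A_k=a,\qquad C_k=Q_k=P_0=1,\qquad R_k=0 .
\end{equation}

\begin{theorem}\label{th:sharp}
Let $m=n=1$ and $\eta\to\infty$. The true ACR $r$ exists in each of the following cases.
\begin{enumerate}
\item There are periodic plants, depending on $\eta$ and having all $R_k>0$, with
\[
r=(1+o(1))\,\gamma L^2/\log L .
\]
\item For \eqref{eq:scalar} with any fixed $|a|>1$,
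\[
r=(2+o(1))\,\gamma L/\log L .
\]
\item For \eqref{eq:scalar} with $a=\sqrt{1-\theta\eta^2}$, we have $r=O(\gamma^2L^3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appx.-D.
\end{proof}

Thus, over single-output time-varying plants, the largest long-run rate is asymptotic to $\gamma L^2/\log L$, and the smallest is $\gamma^{2+o(1)}$. Even for time-invariant plants, $r/\gamma$ is bounded neither above nor away from zero. In particular, the overestimation found in \cite{zhang} for a fixed error threshold does not carry over to \eqref{eq:filter}.

The two directions have different causes. For a slow stable plant, successive innovations are almost equal, so the threshold receives few independent tests. For an unstable plant, the filter discounts its covariance at each silent step while the error keeps growing, so the normalized error drifts toward the threshold. The periodic plant in 1) holds the normalized error near the threshold and releases the drift through many weak measurements.

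\section{Stability Analysis}\label{sec:stab}

\subsection{The Critical Moment Order}

\begin{assumption}\label{as:lti}
The plant is time-invariant, with $m=1$, $P_0>0$, $Q>0$ and $R\ge0$. The pair $(A^j,C)$ is observable for every $j\ge1$.
\end{assumption}

The last condition holds if $(A,C)$ is observable, $A$ is invertible, and no ratio of distinct eigenvalues is a root of unity. It is therefore generic. Similar non-degeneracy conditions occur for random packet losses \cite{mo}. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and define
\begin{gather*}
g=\min\Big\{h\ge1:\ \prod_{i=1}^n\max\big(1,|\lambda_i|^2/h\big)\le\frac1v\Big\},\\
\alpha=\frac{\log(1/v)}{\log g}\in(0,\infty].
\end{gather*}

\begin{theorem}\label{th:stab}
Under Assumptions~\ref{as:gauss} and~\ref{as:lti}, the following hold for all $\eta>0$ and $q>0$.
\begin{enumerate}
\item $\sup_k\E\,(e_k^\top P_k^{-1}e_k)^q<\infty$.
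\item $\sup_k\E|e_k|^q$ is finite if $q<\alpha$ and infinite if $q>\alpha$.
\end{enumerate}
In particular, the true mean-square error is bounded if
\begin{equation}\label{eq:ms}
\prod_{i=1}^n\max\big(1,\sqrt v\,|\lambda_i|^2\big)<\frac1v,
\end{equation}
and unbounded if the opposite strict inequality holds.
\end{theorem}
\begin{proof}
See Appx.-E and Appx.-F.
\end{proof}

Statement 1) shows that the reported covariance controls the true error even when the filter is not mean-square stable. Statement 2) balances two exponential rates. If $g>1$, the covariance grows by the factor $g$ per step during a long silence. Such a silence persists with probability $\sqrt v$ per step on the exponential scale, whereas the Gaussian assumption predicts $1-\gamma$.

\subsection{Validity of The Conventional Stability Test}

\begin{theorem}\label{th:comp}
Let Assumption~\ref{as:gauss} hold.
\begin{enumerate}
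\item Under Assumption~\ref{as:lti}, nominal stability implies $\sup_k\E|e_k|^2<\infty$. For every $\eta>0$, the converse fails for some scalar plant.
\item For every sufficiently large $\eta$, there is a diagonal time-invariant plant with $m=n=\lceil\eta^2\rceil$, $C=Q=P_0=I$ and $R=0$ whose filter is nominally stable, yet $\sup_k\E|e_k|^2=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appx.-G.
\end{proof}

For the plant \eqref{eq:scalar}, nominal stability means $a^2v(1-\gamma)<1$, while \eqref{eq:ms} reads $a^2v^{3/2}<1$. At $\eta=1$, the critical values of $a^2$ are about $5.03$ and $6.37$, respectively. In 2), the nominal model relies on the stable outputs to trigger transmissions that also refresh an unstable mode. By the mechanism of Theorem~\ref{th:sharp}-3), those transmissions are far rarer than predicted.

\section{Conclusion}\label{sec:con}

A change of measure to a stochastic trigger allows the conventional event-triggered Kalman filter to be analyzed without its Gaussian assumption. It gives rate bounds for all linear Gaussian plants, the exact low-rate worst case over single-output time-varying plants, and the stability threshold of generic time-invariant single-output plants. We have not determined the logarithmic factors in the smallest rate, or those in the largest rate when only time-invariant plants are allowed. Stability also remains open at $q=\alpha$, for single-output plants outside Assumption~\ref{as:lti}, and for general multi-output plants.

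\section*{Appendix}

\subsection*{A. Results Used from The Literature}

\emph{Gaussian correlation inequality} \cite{royen}. For a centered Gaussian vector $X$ and closed convex sets $K_i=-K_i$, we have $\Pb(X\in\bigcap_iK_i)\ge\prod_i\Pb(X\in K_i)$. The case of slabs is \v{S}id\'ak's inequality \cite{sidak}.

\emph{L\'evy's inequality.} Partial sums $M_k$ of independent symmetric variables satisfy $\Pb(\max_{k\le N}|M_k|>x)\le2\Pb(|M_N|>x)$.

\emph{Szemer\'edi's theorem} \cite{szem}. Given $n$ and $\zeta>0$, for all large $\ell$ every subset of $\{1,\dots,\ell\}$ with at least $\zeta\ell$ elements contains an $n$-term arithmetic progression.

We also use standard normal tail estimates. For fixed $m$ and $\eta\to\infty$,
\begin{equation}\label{eq:asy}
\gamma\sim mp,\qquad \theta\sim\log(1/v)\sim p\eta^2,\qquad L\sim\eta^2/2 .
\end{equation}
Moreover, $\Pb(Z>\eta-u)\sim(p/2)e^{\eta u}$ uniformly for $u=O(\log\eta/\eta)$.

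\subsection*{B. Proof of Theorem~\ref{th:law}}

All quantities refer to the frozen filter. Introduce the weights $v^{-m/2}e^{-\theta|z_j|^2/2}$, $j\in U$, one at a time. We prove by induction on $k$ that the weights with $j<k$ define a probability measure with two properties. First, $e_k\sim\mathcal N(0,P_k)$. Second, $e_k$ is independent of $(z_j)_{j\in T,j<k}$, and these innovations are i.i.d.\ $\mathcal N(0,I)$. The noises $w_j,\nu_j$ with $j\ge k$ do not enter these weights, so they keep their laws and their independence from the past.

The claim holds at $k=0$. If it holds at $k$, then $z_k\sim\mathcal N(0,I)$ and $e_k=G_kz_k+d_k$. Here $d_k\sim\mathcal N(0,P_k-G_kG_k^\top)$ is independent of $z_k$, and the pair $(z_k,d_k)$ is independent of the earlier transmitted innovations.

If $k\in T$, then $e_{k+1}=A_kd_k+w_k$. It has law $\mathcal N(0,P_{k+1})$ and is independent of all transmitted innovations, including $z_k$.

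If $k\in U$, the new weight is the density of $\mathcal N(0,vI)$ with respect to $\mathcal N(0,I)$. It changes only the law of $z_k$, after which $e_k$ has covariance $P_k-(1-v)G_kG_k^\top=P_k^+$. Thus $e_{k+1}=A_ke_k+w_k$ has law $\mathcal N(0,P_{k+1})$. This completes the induction.

Equation \eqref{eq:law} follows by inverting the density. Equation \eqref{eq:det} follows from $\E e^{-\theta|z_U^s|^2/2}=\det(I+\theta\Sigma_s)^{-1/2}$.

\subsection*{C. Proof of Theorem~\ref{th:rate}}

\begin{lemma}\label{lem:box}
Let $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$. Suppose $\Sigma=\Sigma_1+\Sigma_2$, with $\Sigma_1,\Sigma_2\ge0$ and $\rank\Sigma_1\le J$. For $0<t\le\theta$,
\begin{multline*}
2\log\Pb(\|X\|_\infty\le\eta)\le t\eta^2d+J\log(\theta/t)\\
+\theta\tr\Sigma_2-\log\det(I+\theta\Sigma).
\end{multline*}
\end{lemma}
\begin{proof}
On the event in question, $|X|^2\le\eta^2d$. Its probability is therefore at most
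\[
e^{t\eta^2d/2}\,\E e^{-t|X|^2/2}\le e^{t\eta^2d/2}\det(I+t\Sigma)^{-1/2}.
\]
Concavity of $\log\det$ and the rank bound give
\begin{align*}
\log\det(I+\theta\Sigma)&\le\log\det(I+\theta\Sigma_1)+\theta\tr\Sigma_2,\\
\log\det(I+\theta\Sigma_1)&\le\log\det(I+t\Sigma)+J\log(\theta/t).
\end{align*}
Combining these inequalities proves the lemma.
\end{proof}

\emph{The bound with $f_+$.} On $\mathcal E_s$ we have $|z_U^s|^2\le m|U|\eta^2$. By Theorem~\ref{th:law}, $\Pb^s(\mathcal E_s)\le\gamma^{|T|}$. Hence \eqref{eq:law} gives
\begin{equation}\label{eq:up}
\Pb(\mathcal E_s)\le e^{mb|U|}\gamma^{|T|}.
\end{equation}

\emph{The bound with $f_-$.} Let $\eta\ge3$, so that $\theta\eta^2\le1/2$. Put $X=z_U^s$, $d=m|U|$ and $\sigma^2=1-\eta^{-2}$. Scan the coordinates of $X$ in order. Select a coordinate if its conditional variance, given those already selected, is at least $\sigma^2$. Let $J$ be the number selected, and put $J_*=\theta d/(4\eta^2\log(4\eta^4))$.

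Suppose $J\ge J_*$. Given the earlier selected coordinates, each selected coordinate leaves $[-\eta,\eta]$ with probability at least $\Pb(|Z|>\eta/\sigma)$. Since $\eta^2/\sigma^2\le\eta^2+2$, a change of variables bounds this probability below by $p\eta/(e\sqrt{\eta^2+2})\ge p/4$. Therefore
\[
\Pb(\|X\|_\infty\le\eta)\le e^{-pJ_*/4}=e^{-\kappa d}.
\]

Suppose $J<J_*$. Let $\Sigma_2$ be the conditional covariance of $X$ given all selected coordinates. Then $\tr\Sigma_2\le\sigma^2d$, and $\Sigma_s-\Sigma_2\ge0$ has rank at most $J$. Also,
\[
\log(1+\theta)-\theta\sigma^2\ge\frac{\theta}{\eta^2}-\frac{\theta^2}{2}\ge\frac{3\theta}{4\eta^2}.
\]
Lemma~\ref{lem:box} with $t=\theta/(4\eta^4)$, together with \eqref{eq:det}, gives $\Pb(\|X\|_\infty\le\eta)\le e^{-\theta d/(8\eta^2)}\le e^{-\kappa d}$. In both cases,
\begin{equation}\label{eq:low}
\Pb(\mathcal E_s)\le e^{-m\kappa|U|}.
\end{equation}

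\emph{Conclusion.} There are at most $e^{NH(j/N)}$ words with $j$ ones, so \eqref{eq:up} and \eqref{eq:low} imply \eqref{eq:ld}. By the Borel--Cantelli lemma, almost surely every limit point of $r_N$ satisfies $f\ge0$. This set is a closed interval because $f$ is continuous and concave. Bounded convergence gives the statement about $\E r_N$.

Now use $H(r)\le r\log(e/r)$. By \eqref{eq:asy}, $mb\sim2\gamma L^2$. Thus $x=r_+/\gamma$ satisfies $x\log(x/e)\le(2+o(1))L^2$, which gives the upper bound in \eqref{eq:bounds}. Finally, $r_-\log(e/r_-)\ge m\kappa(1-r_-)$ and $\kappa\sim p^2/(32\log L)$ give the lower bound.

\subsection*{D. Proof of Theorem~\ref{th:sharp}}

\emph{Statement 1).} Fix $\omega\in(0,1)$, an integer $J\ge2$, and $0<\varepsilon<\min(\omega/4,(1-\omega)/2)$. The plant has period $N=\lceil(\log\eta)^2/\theta\rceil$. We take $P_0=1$, and $A_k=0$, $Q_k=1$ at the last step of each period. The periods are then i.i.d., so it suffices to study one. At all other steps $Q_k=0$. Apart from this reset, there are two kinds of step.
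\begin{itemize}
\item Every $J$-th step is a \emph{probing} step, with $A_k=R_k=1$ and $C_k=\chi:=4\log\eta/(\omega\eta^2)$.
\item The others are \emph{loading} steps, with $A_k=v^{-1/2}$, $C_k=1$ and, for now, $R_k=0$.
\end{itemize}
Stop at the end of the period, or earlier if $|e_k|>(\omega+2\varepsilon)\eta$ or if $\eta^3$ transmissions have occurred.

A silent loading step leaves $P_k$ unchanged and multiplies $e_k$ by $v^{-1/2}$. A probing step lowers $P_k$ by at most $\chi^2$ if it transmits and by at most $\theta\chi^2$ otherwise. Since $(\eta^3+N\theta)\chi^2\to0$, induction shows that, before stopping, $P_k=1-o(1)$ uniformly and all loading steps are silent.

At a probing step, $z_k=(\chi e_k+\nu_k)/\sqrt{1+\chi^2P_k}$. Condition on the past, and write $|e_k|=x\eta$ with $x\le1$. By Appx.-A, a transmission with $z_ke_k>0$ has probability
\begin{equation}\label{eq:haz}
(1+o(1))\,(p/2)\,\eta^{4x/\omega},
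\end{equation}
uniformly in $x$. A transmission with the opposite sign has probability at most $p$. The event $|z_k|>\eta+1$ has probability at most $p\,\eta^{O(1)}e^{-\eta}$. Note that $Np=\eta^{-2+o(1)}$. With probability $1-o(1)$, all of the following hold before stopping.
\begin{enumerate}
\item[(a)] $1/\eta\le|e_0|\le\sqrt\eta$.
\item[(b)] Every transmission has $z_ke_k>0$, $|z_k|\le\eta+1$ and $|e_k|>\omega\eta/4$. It therefore lowers $|e_k|$ by $(1+o(1))\Delta$, where $\Delta=\chi\eta=4\log\eta/(\omega\eta)$.
\item[(c)] At most $\eta^{2-\varepsilon}$ transmissions occur while $|e_k|\le(\omega-\varepsilon)\eta$. Their total effect on $|e_k|$ is $o(\eta)$.
\item[(d)] Every run of $\ell=\lceil\varepsilon/\theta\rceil$ consecutive steps with $|e_k|\ge(\omega+\varepsilon)\eta$ contains more than $\eta^2$ transmissions.
\end{enumerate}
Indeed, the expected number of violations of (b) is $\eta^{-1+o(1)}$. The count in (c) has mean at most $\eta^{2-4\varepsilon/\omega+o(1)}$, so Markov's inequality applies. For (d), the variables $\nu_k\operatorname{sign}(e_k)$ at probing steps are i.i.d.\ standard normal. By \eqref{eq:haz}, the count on such a run dominates a binomial variable with mean at least $\eta^{2+\varepsilon}$. Chernoff's bound gives failure probability at most $\exp(-\eta^{2+\varepsilon}/8)$ for each of the $N\le e^{\eta^2}$ starting times.

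Assume (a)--(d). Suppose that we stop because $|e_k|>(\omega+2\varepsilon)\eta$. Since $v^{-\ell/2}\to e^{\varepsilon/2}$ and $(\omega+\varepsilon)e^{\varepsilon/2}<\omega+2\varepsilon$, the preceding $\ell$ steps form a run as in (d). Its transmissions lower $|e|$ by at least $(1-o(1))\eta^2\Delta\gg\eta$, whereas its loading steps raise $|e|$ by at most $\eta$. This is impossible.

Suppose next that we reach the end of the period. By (a) and (b), $|e_k|$ reaches $\omega\eta/4$ within $O(\log\eta/\theta)$ steps and then stays above $\omega\eta/5$. By (c), it reaches $(\omega-\varepsilon)\eta$ within $O(1/\theta)$ further steps and then stays above $(\omega-2\varepsilon)\eta$. These initial phases take $o(N)$ steps. The loading steps therefore raise $|e|$ by a total of at least
\[
(1-o(1))(1-1/J)\,N(\theta/2)(\omega-2\varepsilon)\eta\gg\eta .
\]
Transmissions must cancel all but $\eta$ of this amount. Their number is thus at least
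\begin{equation}\label{eq:count}
(1-o(1))(1-1/J)\,\omega(\omega-2\varepsilon)\,\frac{N\theta\eta^2}{8\log\eta}.
\end{equation}
This also holds if we stop after $\eta^3$ transmissions, because $N\theta\eta^2=o(\eta^3)$.

For fixed $\eta$, the good event involves finitely many threshold comparisons, which are almost surely strict. By continuity, \eqref{eq:count} still holds with probability $1-o(1)$ if the loading steps have a sufficiently small $R_k>0$. The strong law of large numbers over periods shows that $r$ exists. By \eqref{eq:asy}, $\theta\eta^2/(8\log\eta)\sim\gamma L^2/\log L$. Letting $\omega\to1$, $\varepsilon\to0$ and $J\to\infty$ slowly with $\eta$ gives the lower estimate in 1). Theorem~\ref{th:rate} gives the upper estimate.

\emph{Preparation for 2) and 3).} For the plant \eqref{eq:scalar}, each transmission restarts the system. If $\tau$ is the first transmission time, then $r=1/(1+\E\tau)$. Along the all-silent word, $M_k=a^{-k}e_k$ is a Gaussian random walk, and
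\[
\sigma_k^2:=\operatorname{Var}M_k=\sum_{i=0}^ka^{-2i},\qquad P_k=\sum_{i=0}^k(a^2v)^i .
\]
The time $\tau$ is the first $k$ with $M_k^2>\eta^2a^{-2k}P_k$.

\emph{Statement 2).} For large $\eta$ we have $v^k\le a^{-2k}P_k\le cv^k$, with $c$ depending only on $a$. Hence
\[
\Pb\big(\sup_i|M_i|\le\eta v^{k/2}\big)\le\Pb(\tau>k)\le c\eta v^{k/2}.
\]
Summing the upper bound, truncated at $1$, gives $\E\tau\le(2\log\eta+O(1))/\log(1/v)$. The variable $\sup_i|M_i|$ is finite and its law does not depend on $\eta$. So the lower bound tends to $1$ for $k\le(2-\varepsilon)\log\eta/\log(1/v)$, for each $\varepsilon>0$. Thus $r\sim\theta/(2\log\eta)\sim2\gamma L/\log L$.

\emph{Statement 3).} The ratio $a^{-2k}P_k/\sigma_k^2$ is a weighted average of $1,v,\dots,v^k$. It decreases to $(1-a^2)/(1-a^2v)\ge1/(1+\eta^{-2})$. Group the times $k<N$ into cells according to $\lfloor\log\sigma_k^2/\log(1+\eta^{-2})\rfloor$. There are at most $1+2\eta^2(\log N+2N\theta\eta^2)$ cells.

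A crossing in a cell with last element $k_*$ requires $\max_{k\le k_*}|M_k|>\eta\sigma_{k_*}/(1+\eta^{-2})$. By L\'evy's inequality, this has probability at most $cp$. The absence of a crossing in a cell is a symmetric convex event, so the Gaussian correlation inequality gives
\begin{equation}\label{eq:slow}
\Pb(\tau\ge N)\ge\exp\big[-cp\eta^2(1+\log N+N\theta\eta^2)\big],
\end{equation}
with an absolute constant $c$. For $N=\lfloor1/(p\theta\eta^4)\rfloor$, the right side is bounded away from zero. Therefore $r=O(p\theta\eta^4)=O(\gamma^2L^3)$.

\subsection*{E. Covariance Growth and Long Silences}

Assumptions~\ref{as:gauss} and~\ref{as:lti} hold in this subsection and the next. Constants may depend on the plant and on $\eta$. A superscript $0$ refers to the all-silent word, and $\tau$ is the first transmission time.

For a given word, \eqref{eq:filter} is the ordinary Kalman covariance recursion with measurement-noise variance
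\begin{equation}\label{eq:Rt}
\tilde R_k=R+(1-s_k)S_k/\theta .
\end{equation}
This follows from $S_k+S_k/\theta=S_k/(1-v)$.

\begin{lemma}\label{lem:growth}
For every $h>g$ there is $c$ such that $\|P_{j+N}\|\le ch^N(1+\|P_j\|)$ for all $j$, $N$ and all words. If $g>1$, then $\|P_k^0\|\ge cg^k$ and $S_k^0=g^{k+o(k)}$.
\end{lemma}
\begin{proof}
The first part is the classical rank-one analysis of the modified Riccati equation \cite{sinopoli,elia,schenato}, which we include for completeness. For any column $K$ and either status,
\begin{multline*}
P_{k+1}\le vAP_kA^\top+Q\\
+(1-v)\big[(A-KC)P_k(A-KC)^\top+KRK^\top\big].
\end{multline*}
With $B=(1-v)K$ and $F=A-BC$, the part that is linear in $P_k$ is the order-preserving map
\[
\mathcal L(P)=FPF^\top+\theta^{-1}(CPC^\top)BB^\top .
\]
It suffices to choose $B$ so that $\mathcal L$ has spectral radius below $h$. We may decrease $h$ slightly so that $h\ne|\lambda_i|^2$ for all $i$. Dividing $A$ and $B$ by $\sqrt h$ reduces the problem to $h=1$, with $D:=\prod_i\max(1,|\lambda_i|^2)<1+\theta$.

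By observability, choose $B$ so that $F$ keeps the stable eigenvalues of $A$ and replaces each unstable $\lambda_i$ by $1/\bar\lambda_i$. Then
\[
1-C(uI-F)^{-1}B=\frac{\det(uI-A)}{\det(uI-F)}
\]
has modulus $\sqrt D$ on $|u|=1$. Parseval's identity gives $\sum_{i\ge0}(CF^iB)^2=D-1<\theta$. For small $\varepsilon>0$, the matrix $X=\sum_{i\ge0}F^i(BB^\top+\varepsilon I)(F^i)^\top>0$ therefore satisfies $CXC^\top<\theta$ and $\mathcal L(X)\le X-\varepsilon I$. So the spectral radius is below $1$.

Now let $g>1$. Choose coordinates with $A=\operatorname{diag}(A_1,A_2)$ and $C=(C_1,C_2)$, where $A_1$ carries the $d\ge1$ eigenvalues with $|\lambda_i|^2\ge g$. By the definition of $g$, $v(\det A_1)^2=g^d$. Let $X_k$ and $Y_k$ be the corresponding diagonal blocks of $P_k^0$.

The rank-one matrix $G_kG_k^\top$ is at most $P_k$. Hence a silent measurement update multiplies $\det X_k$ by at least $v$, and $\det X_k\ge g^{dk}\det X_0$. This gives $\|P_k^0\|\ge cg^k$. Since $\|X_k\|\le g^{k+o(k)}$ by the first part, every eigenvalue of $X_k$ is $g^{k+o(k)}$.

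The block $Y_k$ is at most its open-loop covariance, so $\|Y_k\|=O(h_0^k)$ for some $h_0<g$. Observability gives $C_1\ne0$. The inequality
\[
\sqrt{S_k^0}\ge\sqrt{C_1X_kC_1^\top}-\sqrt{C_2Y_kC_2^\top}
\]
completes the proof.
\end{proof}

The next lemma shows that innovations with large $S_k$ are nearly determined by a few random variables.

\begin{lemma}\label{lem:rank}
For each $\ell\ge1$ there is $c_\ell$, independent of $P_0$, with the following property. For every word $s$ of length $N$ and every set of times $\mathcal I\supseteq T$, we can write $\Sigma_s=\Sigma_1+\Sigma_2$ with $\Sigma_1,\Sigma_2\ge0$ and
\[
\rank\Sigma_1\le n\lceil N/\ell\rceil+|\mathcal I|,\qquad
\tr\Sigma_2\le c_\ell\sum_{k\notin\mathcal I}\frac1{S_k}.
\]
\end{lemma}
\begin{proof}
Divide time into blocks of length $\ell$. If $k$ lies in the block starting at $j$, the frozen filter satisfies
\begin{multline*}
\sqrt{S_k}\,z_k=CA^{k-j}e_j-\sum_{i\in T,\ j\le i<k}CA^{k-i}G_iz_i\\
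+\Big(\nu_k+\sum_{j\le i<k}CA^{k-1-i}w_i\Big).
\end{multline*}
The last bracket has variance at most some $c_\ell$. Let $\Sigma_2$ be the conditional covariance of $z_U^s$ given the errors at the starts of all blocks and all $z_i$, $i\in\mathcal I$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:exc}
For every $\varepsilon>0$ there are $\Lambda\ge\|P_0\|$ and $c$ such that, for all $j\ge0$ and $N\ge1$,
\[
\Pb\Big(\|P_j\|\le\Lambda<\min_{j<k\le j+N}\|P_k\|\Big)\le c\,(\sqrt v\,e^{\varepsilon})^N .
\]
\end{lemma}
\begin{proof}
Choose parameters in the following order.
\begin{itemize}
\item $t\in(0,\theta]$ with $t\eta^2\le\varepsilon/2$.
\item $\zeta\in(0,1/2)$ with $2H(\zeta)+2\zeta\log(\theta/t)+\zeta\log(1/v)\le\varepsilon$.
\item $\ell\ge n/\zeta$ large enough for Szemer\'edi's theorem with $n$ and $\zeta$.
\item $M$ with $\theta c_\ell/M\le\varepsilon/2$.
\end{itemize}
Call a time $k$ \emph{informative} if $s_k=1$ or $S_k\le M$. By \eqref{eq:Rt}, such a time has $\tilde R_k\le R+M/\theta$.

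Suppose that a block $[i,i+\ell)$ has at least $\zeta\ell$ informative times. They contain an $n$-term arithmetic progression, of step $d$ say. Since $(A^d,C)$ is observable, the measurements at these $n$ times give a linear estimate of $x_{i+\ell}$ whose error involves only the noises in the block. In the model with noise variances $\tilde R_k$, the covariance of this error is bounded independently of $P_i$. The Kalman covariance $P_{i+\ell}$ is no larger. There are finitely many progressions, so we can fix $\Lambda\ge\|P_0\|$ such that $\|P_{i+\ell}\|\le\Lambda$ for every such block.

By changing $c$, we may assume that $\ell$ divides $N$. For $j\ge1$, condition on $e_0$, the $w_i$ with $i<j-1$, and the $\nu_i$ with $i<j$. This determines $P_j$ and leaves $e_j\sim\mathcal N(\mu,Q)$ for some $\mu$. If $\|P_j\|\le\Lambda$, then $P_j\ge Q$ shows that this density is at most $(\Lambda^n/\det Q)^{1/2}$ times that of $\mathcal N(\mu,P_j)$. At the cost of this factor, we may restart the system at time $j$ with $e_j\sim\mathcal N(\mu,P_j)$. For $j=0$ this already holds with $\mu=0$. The mean $\mu$ only shifts the frozen innovations, so \eqref{eq:det} and Lemma~\ref{lem:rank} still apply to their covariance.

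Given $P_j$, the event in the lemma is determined by the word $s$ on $[j,j+N)$. For a word that produces it, every block has fewer than $\zeta\ell$ informative times. There are thus at most $e^{NH(\zeta)}$ such words, and each has $|U|\ge(1-\zeta)N$.

Apply Lemma~\ref{lem:rank} with $\mathcal I$ the set of informative times. It gives $\rank\Sigma_1\le2\zeta N$ and $\tr\Sigma_2\le Nc_\ell/M$. By Lemma~\ref{lem:box} and \eqref{eq:det}, the probability of each such word is at most
\[
\exp\Big\{\frac N2\Big[\varepsilon+2\zeta\log\frac\theta t-(1-\zeta)\log\frac1v\Big]\Big\}.
\]
Summing over the words proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sil}
If $g>1$, then $\tau<\infty$ almost surely, and $\Pb(\tau\ge N)\ge v^{N/2+o(N)}$.
\end{lemma}
\begin{proof}
Since $\|P_k^0\|\to\infty$, Lemma~\ref{lem:exc} with small $\varepsilon$ gives $\Pb(\tau=\infty)=0$.

Let $s$ be the all-silent word of length $N$. Under $\Pb^s$, the vector $z_U^s$ is centered Gaussian with covariance $\Gamma=\Sigma_s(I+\theta\Sigma_s)^{-1}\le\theta^{-1}I$. There is $c$ such that $\Pb(|\sigma Z|\le\eta)\ge e^{-c\sigma^2}$ whenever $\sigma^2\le1/\theta$. So \eqref{eq:law} and \v{S}id\'ak's inequality give
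\[
\Pb(\tau\ge N)\ge v^{N/2}\,\Pb^s(\mathcal E_s)\ge v^{N/2}e^{-c\tr\Gamma}.
\]
Lemma~\ref{lem:rank} with $\mathcal I=\emptyset$ and Weyl's eigenvalue inequalities give
\[
\tr\Gamma\le\frac{n\lceil N/\ell\rceil}{\theta}+c_\ell\sum_{k<N}\frac1{S_k^0}.
\]
The sum is bounded by Lemma~\ref{lem:growth}, and $\ell$ is arbitrary. Hence $\tr\Gamma=o(N)$.
\end{proof}

\subsection*{F. Proof of Theorem~\ref{th:stab}}

\emph{Statement 1).} Take $\Lambda$ from Lemma~\ref{lem:exc} with $\beta:=\sqrt v\,e^\varepsilon<1$. Put
\begin{gather*}
V_k=e_k^\top P_k^{-1}e_k,\qquad K_k=\frac{P_kC^\top}{CP_kC^\top+\tilde R_k},\\
F_k=A(I-K_kC),
\end{gather*}
where $\tilde R_k$ is evaluated along the actual statuses. Write $\nu_k=\sqrt R\,\tilde\nu_k$ with $\tilde\nu_k$ standard normal. For either status,
\begin{align*}
e_{k+1}&=F_ke_k-AK_k\nu_k+(1-\delta_k)AK_k\sqrt{S_k}\,z_k+w_k,\\
P_{k+1}&=F_kP_kF_k^\top+AK_k\tilde R_kK_k^\top A^\top+Q .
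\end{align*}
We have $F_kP_kF_k^\top\le AP_kA^\top$ and $Q>0$. So there is $\rho\in(0,1)$ such that $(\rho^{-1}-1)F_kP_kF_k^\top\le Q/2$ whenever $\|P_k\|\le\Lambda$. Set $\rho_k=\rho$ at those times and $\rho_k=1$ otherwise. Then
\[
\rho_k^{-1}F_kP_kF_k^\top+AK_k\tilde R_kK_k^\top A^\top+Q/2\le P_{k+1}.
\]
By Cauchy--Schwarz, if $e=\sum_iB_ia_i$ and $\sum_iB_iB_i^\top\le P$ with $P>0$, then $e^\top P^{-1}e\le\sum_i|a_i|^2$. Apply this to the four terms of $e_{k+1}$, using $|z_k|\le\eta$ at silent times. We obtain
\[
V_{k+1}\le\rho_kV_k+\xi_k,\qquad \xi_k=\tilde\nu_k^2+\theta\eta^2+2w_k^\top Q^{-1}w_k .
\]
With $\xi_{-1}=V_0$, it follows that
\[
V_k\le\sum_{i=-1}^{k-1}\xi_i\,\rho^{n_{ik}},\qquad n_{ik}=|\{i<j<k:\|P_j\|\le\Lambda\}| .
\]
By Lemma~\ref{lem:exc}, the probability that $\|P_j\|>\Lambda$ throughout a given interval of $d$ times is at most $\sum_{N\ge d}c\beta^N=O(\beta^d)$. Take $d=\lfloor\sqrt{k-i-1}\rfloor$. If $n_{ik}<d$, this happens on one of $d$ fixed disjoint intervals. Hence, for $q\ge1$,
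\[
\|\rho^{n_{ik}}\|_{L^{2q}}\le\rho^d+(cd\beta^d)^{1/(2q)} .
\]
The right side is summable over $k-i$, and the $\xi_i$ have uniformly bounded moments of every order. The Minkowski and Cauchy--Schwarz inequalities prove 1) for $q\ge1$, and hence for all $q>0$.

\emph{Statement 2), $q<\alpha$.} Choose $q'\in(q,\alpha)$, $h>g$ and $\varepsilon>0$ with $h^{q'/2}\sqrt v\,e^\varepsilon<1$. Take the corresponding $\Lambda$ from Lemma~\ref{lem:exc}. Decompose according to the last time $j\le k$ with $\|P_j\|\le\Lambda$. Lemmas~\ref{lem:growth} and~\ref{lem:exc} give
\[
\E\|P_k\|^{q'/2}\le\Lambda^{q'/2}+c\sum_{N\ge1}\big(h^{q'/2}\sqrt v\,e^\varepsilon\big)^N<\infty,
\]
uniformly in $k$. Now use $|e_k|^2\le V_k\|P_k\|$, statement 1) and H\"older's inequality.

\emph{Statement 2), $q>\alpha$.} Here $g>1$. On $\{\tau=k\}$ we have $|Ce_k+\nu_k|>\eta\sqrt{S_k^0}$. If $\sup_k\E|e_k|^q$ were finite, Markov's inequality and Lemma~\ref{lem:growth} would give $\Pb(\tau=k)\le g^{-qk/2+o(k)}$. Since $\tau$ is finite, this implies $\Pb(\tau\ge N)\le g^{-qN/2+o(N)}$. That contradicts Lemma~\ref{lem:sil}, because $g^{-q}<v$.

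Finally, $\alpha>2$ means $g<v^{-1/2}$, which is \eqref{eq:ms}. Likewise, $\alpha<2$ is the opposite strict inequality.

\subsection*{G. Proof of Theorem~\ref{th:comp}}

\emph{Statement 1).} We first show that $\sqrt v<1-p$. Let $\psi=\varphi\mathbf 1_{[-\eta,\eta]}/(1-p)$, and let $\tilde\psi$ be the density of $\mathcal N(0,(1-p)^2)$. Then $\psi\ge\tilde\psi$ on $[-\eta,\eta]$, and $\psi<\tilde\psi$ outside. Therefore
\[
v-(1-p)^2=\int(x^2-\eta^2)(\psi-\tilde\psi)\,\mathrm dx<0 .
\]

If $g=1$, Theorem~\ref{th:stab} applies with $\alpha=\infty$. If $g>1$, the all-silent word and Lemma~\ref{lem:growth} give $\E\|P_k\|\ge c((1-p)g)^k$ in the nominal model. Nominal stability thus forces $(1-p)g\le1$. Hence $g\sqrt v<1$ and $\alpha>2$.

For the converse, take \eqref{eq:scalar} with $1/(v(1-p))<a^2<v^{-3/2}$. It satisfies \eqref{eq:ms}, and $(1-p)g=(1-p)va^2>1$.

\emph{Statement 2).} Let $A=\operatorname{diag}(\lambda,a,\dots,a)$ with
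\[
\lambda^2=(1+p)v^{-3/2},\qquad a^2=1-\theta\eta^2 .
\]
In the nominal model, $\E P_{k+1}=(1-p)^mv\,A(\E P_k)A^\top+I$. By \eqref{eq:asy} and $m=\lceil\eta^2\rceil$,
\[
\log\big[(1-p)^mv\lambda^2\big]=-(1/2+o(1))\,p\eta^2<0 .
\]
So the filter is nominally stable for large $\eta$.

In the actual system, until the first transmission the coordinates evolve as independent plants of the form \eqref{eq:scalar}. Let $\tau_1,\dots,\tau_m$ be their first crossing times along the all-silent word. The first coordinate has reported variance at least $(\lambda^2v)^k$ along that word. Hence
\[
\E|e_k|^2\ge\eta^2(\lambda^2v)^k\,\Pb(\tau_1=k)\,\Pb(\tau_2\ge k)^{m-1}.
\]
Since $mp\theta\eta^4=o(p)$, \eqref{eq:slow} shows that, for large $\eta$, $\Pb(\tau_2\ge k)^{m-1}\ge e^{-pk/3}$ for all sufficiently large $k$. A bounded mean-square error would then give
\[
\Pb(\tau_1=k)\le c\,v^{k/2}\Big(\frac{e^{p/3}}{1+p}\Big)^k .
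\]
As $e^{p/3}<1+p$, summing over $k\ge N$ contradicts Lemma~\ref{lem:sil} for the first coordinate, which has $g=\lambda^2v>1$.

\end{document}
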